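# A √d Law for f-Divergence Unlearning in Exact Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning with an $f$-divergence penalizes a function of the distance between the denoiser of a fine-tuned diffusion model and that of an anchor. Experiments favor the bounded Hellinger penalty over the mean squared error (MSE). We compare losses by their *approximation ratio*: the factor by which the squared Hellinger error of the selected model can exceed that of the best available model. We consider population losses, continuous noise levels, and *exact* models, whose denoisers are posterior means of distributions on $\mathbb R^d$. Up to logarithmic factors and a small additive error, a Hellinger loss whose saturation level adapts to the anchor has ratio $\sqrt d$, with no assumption on the distributions. On polynomial noise ranges, no monotone pointwise loss with polynomially bounded weights and scales in $[1,d]$ does better, even for a Gaussian anchor. In the same setting, the MSE has ratio at least about the inverse of the smallest noise variance. The unmodified Hellinger loss attains $\sqrt d$ for log-concave anchors and for mixtures of up to $e^{\sqrt d}$ Gaussians with a common isotropic covariance. In general adaptation is necessary: every non-adaptive loss in this class has ratio at least about $d^{2/3}$ on some anchor.

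## 1 Introduction

A common way to remove a concept from a text-to-image diffusion model (DM) is to fine-tune it until the offending prompt behaves like a harmless *anchor* prompt (Gandikota et al., 2023; Kumari et al., 2023). The usual loss is the MSE between the two denoisers, which is a Kullback–Leibler (KL) divergence between reverse steps. Novello et al. (2025) replaced KL by an arbitrary $f$-divergence, in a framework called $f$-DMU. They found that the Hellinger instance, H-DMU, usually gives the best balance between erasure and preservation. Their theory concerns gradients and local convergence. It leaves open what a small loss implies about the generated distribution, and which loss is best.

If fine-tuning can match every anchor exactly, these losses have the same minimizers. The choice matters when erasure and preservation conflict, and then a loss can fail in two ways. An unbounded loss may reject a good model because of large errors on rare inputs. A bounded loss may accept a bad model whose errors are confined to a few noise levels.

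In this paper, we determine the best compromise up to logarithmic factors. We assume that the anchor and the candidates are exact DMs and that the population loss is minimized globally.

1. **A Hellinger loss with an anchor-dependent saturation level has approximation ratio $\tilde O(\sqrt d)$.** This holds for all anchors and candidate families, and for every weighting of erasure against preservation, up to a small additive error (Theorems 4.1 and 4.2).
2. **The exponent $1/2$ is optimal** among monotone pointwise losses with bounded weights and scales, on polynomial noise ranges. This class contains the per-step $f$-divergence losses. The ratio of the MSE and $\chi^2$ losses grows almost linearly in the inverse of the smallest noise variance (Theorem 4.4).
3. **H-DMU attains the optimal ratio for regular anchors, but not for all anchors.** Every non-adaptive loss in the same class has worst-case ratio $\tilde\Omega(d^{2/3})$ (Theorems 4.3 and 4.5).

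The main step is an inequality for two arbitrary solutions of the heat equation. It recovers their Hellinger distance from their *truncated* score difference at a cost of $\tilde O(\sqrt d)$, even though truncation can discard squared errors of order $d$.

## 2 Preliminaries

### 2.1 Related Work

**Unlearning losses.** Besides $f$-DMU, Leghettas and Püschel (2026) search over Bregman divergences to find a good erasure loss. We ask instead for worst-case guarantees on the generated distribution. Our criterion comes from Rohatgi et al. (2025), who show that next-token losses have an approximation ratio at least linear in the sequence length.

**From score error to distribution error.** Standard guarantees assume a small $L^2$ score error (Benton et al., 2024). Gupta et al. (2024) observe that rare regions can inflate this error. They show that, at constant accuracy, it suffices to be accurate outside a set of probability about $1/d$ at each step. These results allow arbitrary score estimates. For exact DMs we obtain the scale $1/\sqrt d$, together with a converse bound on the loss. The converse needs a restriction on the estimate, because a general vector field can have a large error and still generate the right law (Khelifa et al., 2026).

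**Query complexity.** The closest techniques come from sampling. Xun and Price (2026) show that a random codebook is informative only in a window of noise levels of width about $1/\sqrt d$. Wang and Zhang (2026) refine this by capping the weights of individual codewords. Our codebook lemma uses both ideas. Chen et al. (2026) control step sizes by the Frobenius norm of the denoiser Jacobian. Wang and Zhang adapt their steps to that norm, using the total variance of the denoiser and interpolation along Gaussian perturbations. Our adaptive scale and interpolation lemma are relatives of these devices. Those papers bound numbers of queries under moment assumptions on the score error, and do not compare training losses.

### 2.2 Diffusion Models

For a law $p$ on $\mathbb R^d$, let $X\sim p$ and let $Y_t$ be $X$ plus an independent Brownian motion. At a fixed time we write $Y_t=X+\sqrt t\,Z$, and $p_t$ denotes the density of $Y_t$. The denoiser and the noise predictor are
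$$m^p_t(y)=\mathbb E[X\mid Y_t=y],\qquad \Phi^p_t(y)=\frac{y-m_t^p(y)}{\sqrt t}=-\sqrt t\,\nabla\log p_t(y).$$
An *exact DM* is a predictor of this form. Started from $p_{t_1}$ and stopped at $t_0$, its reverse process generates $p_{t_0}$. We set $R=\log(t_1/t_0)$ and assume $R\ge1$ and $d\ge3$.

For an anchor $p$ and a candidate $q$, write
$$g_t=q_t/p_t,\qquad h_t=\Phi^p_t-\Phi^q_t=\sqrt t\,\nabla\log g_t .$$

### 2.3 f-Divergence

We use $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and abbreviate $H_t^2=H^2(p_t,q_t)$. This distance controls leakage. For any set $S$ of unwanted outputs,
$$\sqrt{q_{t_0}(S)}\le\sqrt{p_{t_0}(S)}+H_{t_0}.$$

A reverse step from $t$ to $(1-\beta)t$ has kernel $\mathcal N(y-\beta\sqrt t\,\Phi_t(y),\beta tI)$. Every $f$-divergence between the kernels of $p$ and $q$ is a nondecreasing function of $s=\beta|h_t(y)|^2$ (Ali and Silvey, 1966). KL gives $s/2$, squared Hellinger gives $2(1-e^{-s/8})$, and $\chi^2$ gives $e^s-1$.

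## 3 Concept Erasing with an Adaptive Hellinger Loss

A *monotone pointwise loss* has the form
$$\mathcal J(p,q)=\int_{t_0}^{t_1}\mathbb E_{y\sim p_t}\left[\omega(y,t)\,\rho\!\left(\frac{|h_t(y)|^2}{\lambda(y,t)}\right)\right]\frac{dt}t, \tag{1}$$
where $\rho$ is finite and nondecreasing with $\rho(0)=0$. The weight $\omega$ and the scale $\lambda$ may depend on the anchor. The loss is *non-adaptive* if they are functions of $t$ alone, fixed in advance.

**Hellinger losses.** Define
$$\mathcal J_\lambda(p,q)=\int_{t_0}^{t_1}\mathbb E_{p_t}\left[\lambda\left(1-e^{-|h_t|^2/\lambda}\right)\right]\frac{dt}t .$$
The integrand is within a factor $2$ of $\min(|h_t|^2,\lambda)$. Up to an additive constant, H-DMU with log-uniform time weights is the case $\lambda=1$. Averaging the squared error over coordinates inside the exponential corresponds to $\lambda=d$.

**The adaptive scale.** Let $M_t=m_t^p(Y_t)$ and
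$$S(t)=\{t(1-1/d)\}\cup\{t(1+2^i/d):0\le i\le\log_2d\}.$$
We define
$$\Lambda^\circ(y,t)=1+\sum_{s\in S(t)}\frac{\mathbb E_p\left[|M_s-M_t|^2\mid Y_t=y\right]}{d\,|s-t|},\qquad \Lambda=\min(\Lambda^\circ,d). \tag{2}$$
Thus $\mathcal J_\Lambda$ saturates later wherever the anchor's denoiser is changing quickly along the noising path. The function $\Lambda$ does not depend on the candidate.

**Erasure and preservation.** Give finitely many prompts $c$ weights $v_c\ge0$ that sum to one. For an erased prompt, let $p^c$ be the law of its anchor. For a retained prompt, let it be the original law. Fine-tuning can reach a family of exact DMs with laws $q^{\theta,c}$, and its goal is to make
$$\mathcal R(\theta)=\sum_c v_c\,H^2\big(p^c_{t_0},q^{\theta,c}_{t_0}\big)$$
small. A loss has *approximation ratio* $\Gamma$ if every minimizer $\hat\theta$ of $\sum_cv_c\mathcal J(p^c,q^{\theta,c})$ satisfies
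$$\mathcal R(\hat\theta)\le\Gamma\inf_\theta\mathcal R(\theta)+C\varepsilon+C\sup_{\theta,c}H^2\big(p^c_{t_1/2},q^{\theta,c}_{t_1/2}\big). \tag{3}$$
Here $\varepsilon=Rd^2e^{-k/4}$ for an integer $k\in[\log d,d]$, and $C$ denotes an absolute constant. On a polynomial noise range, $k=O(\log d)$ makes $\varepsilon$ any inverse power of $d$. The last supremum is at most $\sup W_2^2(p^c,q^{\theta,c})/t_1$, so it is negligible when $t_1$ dominates the second moments.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Guarantees for Hellinger Losses

The first theorem compares the loss with the output error in both directions.

**Theorem 4.1.** *Let $p,q$ be any laws on $\mathbb R^d$.*

*(i) For every constant $\lambda_0\ge1$ and measurable $\lambda(y,t)\in[\lambda_0,d]$,*
$$H_{t_0}^2\le6H^2_{t_1/2}+Ck^3\int_{t_0}^{t_1}\mathbb E_{p_t}\left[\left(\sqrt{\frac d{\lambda_0}}+\frac{\sqrt{d\Lambda}}{\lambda}\right)\min(|h_t|^2,\lambda)\right]\frac{dt}t+C\varepsilon .$$
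*In particular, $H_{t_0}^2\le6H_{t_1/2}^2+Ck^3\sqrt d\,\mathcal J_\Lambda+C\varepsilon$.*

*(ii) We have $\mathcal J_\Lambda\le Ck^3R\,(H_{t_0}^2+e^{-k})$. For constant $\lambda\ge1$, we have $\mathcal J_\lambda\le C\lambda R\,H^2_{t_0}$.*

Exactness is essential in (i). An arbitrary predictor can displace the output by a short, strong pulse, at vanishing cost in any bounded loss.

**Theorem 4.2.** *For all anchors, prompt weights and families of exact DMs, $\mathcal J_\Lambda$ satisfies (3) with $\Gamma=Ck^6R\sqrt d$.*

For a constant scale, the guarantee depends on the anchor through
$$K(p)=\min\Big\{d,\ \sqrt d+\sup_{t_0/2\le t\le2t_1}\big(\mathbb E_{p_t}\|\nabla m_t^p\|_F^{2k}\big)^{1/(2k)}\Big\}.$$

**Theorem 4.3.** *Let $\lambda\in[1,d]$ be constant, and suppose every anchor has $K(p^c)\le K$. For every family of exact DMs, $\mathcal J_\lambda$ satisfies (3) with $\Gamma=Ck^4R\,(K+\sqrt{\lambda d})$. Moreover:*

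- *If $p$ is log-concave, then $K(p)\le2\sqrt d$.*
- *If $p=\mu*\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $N$ balls of radius $\sqrt{\sigma^2+t_0/2}$ cover the support of $\mu$, then $K(p)\le C(\sqrt d+\log N+k)$.*

### 4.2 Lower Bounds

Fix $a\ge3$. In this subsection $t_0=d^{-a}$, $t_1=d^a$, $k=\lceil20a\log d\rceil$, and $d$ is large. Constants may depend on $a$. We consider losses (1) with $1\le\omega\le d^a$ and $1\le\lambda\le d$.

A loss *fails at level $\eta$* on $p$ if there are laws $q^+,q^-$ with
$$H^2(p,q^+)\le\eta,\qquad \mathrm{TV}(p_{t_0},q^-_{t_0})\ge0.9,\qquad\mathcal J(p,q^-)\le\mathcal J(p,q^+).$$
All laws in our examples have second moment $O(dk)$, so the additive terms in (3) are $o(1)$. Failure therefore forces $\Gamma=\Omega(1/\eta)$, already for one prompt and two candidates.

**Theorem 4.4.** *In this setting, let $p=\mathcal N(0,I_d)$.*

*(a) Every loss, adaptive or not, fails at level $C\sqrt{k/d}$.*

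*(b) For constant $\lambda$, the loss $\mathcal J_\lambda$ fails at level $Ck^{3/2}/\sqrt{\lambda d}$.*

*(c) If $\rho$ is convex and $\omega=\lambda=1$, the loss fails at level $Ck^3t_0$.*

In these examples, $q^-$ draws 99% of its samples from a finite memorized list.

**Theorem 4.5.** *In this setting, every non-adaptive loss fails at level $Ck^{3/2}d^{-2/3}$ on some anchor.*

## 5 Comparison of Losses

Table 1 collects the worst-case ratios for exact DMs on the noise range of Section 4.2.

**Table 1.** Approximation ratios, omitting logarithmic factors.

| Loss | Anchors with $K=\tilde O(\sqrt d)$ | All anchors |
|---|---|---|
| MSE, Jeffreys, $\chi^2$ | at least $1/t_0$ | at least $1/t_0$ |
| Hellinger, $\lambda=d$ | $d$ | $d$ |
| H-DMU, $\lambda=1$ | $\sqrt d$ | between $d^{2/3}$ and $d$ |
| Adaptive Hellinger, $\lambda=\Lambda$ | $\sqrt d$ | $\sqrt d$ |
| Best loss in Section 4.2 | $\sqrt d$ | $\sqrt d$ |

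Boundedness removes the polynomial dependence on $1/t_0$. This is consistent with the advantage of H-DMU reported by Novello et al. The normalization inside the exponential also matters: for regular anchors, averaging over coordinates costs a factor $\sqrt d$.

## 6 Conclusions

For exact DMs and population objectives, the best approximation ratio among the losses of Section 4.2 is $\tilde\Theta(\sqrt d)$. A Hellinger loss attains it on every anchor once its saturation level follows the variation of the anchor's denoiser.

We have not determined the best exponent for non-adaptive losses, which lies between $2/3$ and $1$. Our results also do not cover optimization error, the estimation of $\Lambda$, or networks that are far from exact. The logarithmic factors are too large to give numerical certificates at practical dimensions.

## Impact Statement

Our lower bounds show that a small unlearning loss can coexist with extensive memorization. Training loss alone should therefore not be treated as proof that content has been removed.

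## A Proofs

### A.1 Preliminaries

Let $\psi(g)=(g-1)^2$ for $g\le2$ and $\psi(g)=2g-3$ for $g\ge2$. This function is convex, and $(1-\sqrt g)^2\le\psi(g)\le6(1-\sqrt g)^2$. Hence $D(t)=\mathbb E_{p_t}\psi(g_t)$ satisfies
$$H_t^2\le D(t)\le6H_t^2. \tag{4}$$

We use a case of the generalized de Bruijn identity (see Klartag and Ordentlich, 2024):
$$D(s)-D(s')=\int_s^{s'}\mathcal I(t)\frac{dt}t,\qquad\mathcal I(t)=\mathbb E_{p_t}\big[g_t^2|h_t|^2\mathbf 1_{\{g_t<2\}}\big]. \tag{5}$$
To verify it, put $F=p_t(2-g_t)_+^2$, so that $D(t)=\int F-1$. The heat equation gives
$$(\partial_t-\tfrac12\Delta)F=-p_t|\nabla g_t|^2\mathbf 1_{\{g_t<2\}}$$
in the sense of distributions. Since $0\le F\le4p_t$, integrating against expanding cutoffs proves (5).

### A.2 Notation and Setup

In Sections A.2–A.4 we bound $\mathcal I(t)$ at one time. All quantities are invariant under Brownian scaling, so we take $t=1$ and omit that subscript. Define
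$$d\nu=\mathbf 1_{\{g<2\}}\,q\,dy .$$
Then $\nu\le q$ and $\nu\le2p$. An event that is rare under either model is therefore rare under $\nu$. Since $qh=p\nabla g$, differentiation gives
$$\operatorname{div}(qh)=qA,\qquad A=\frac{\Delta q}q-\frac{\Delta p}p+\Phi^p\cdot h. \tag{6}$$

For $\mu\in\{p,q\}$, we have $\Phi^\mu=\mathbb E_\mu[Z\mid y]$ and $\Delta\mu/\mu=\mathbb E_\mu[|Z|^2-d\mid y]$. Jensen's inequality yields
$$\big\||h|^2\big\|_{L^2(\nu)}+\|A\|_{L^2(\nu)}\le Cd. \tag{7}$$

Call $y$ *typical* if, for both choices of $\mu$,
$$\mathbb E_\mu[e^{|Z|^2/4}\mid y]\le e^{2d}\quad\text{and}\quad|\Delta\mu/\mu|\le5k\sqrt d.$$
We have $\mathbb Ee^{|Z|^2/4}=2^{d/2}$ and $\mathbb Ee^{\pm(|Z|^2-d)/(4\sqrt d)}\le e^{1/8}$. By the Jensen and Markov inequalities, the atypical points have $\nu$-measure at most $Ce^{-k}$. At a typical point $\mathbb E_\mu[|Z|^2\mid y]\le8d$, so $|\Phi^p|$ and $|h|$ are at most $6\sqrt d$.

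Below, $\xi$ denotes an independent standard Gaussian vector.

### A.3 Three Lemmas

The first lemma shows that a large error cannot be isolated.

**Lemma A.1 (Interpolation).** *Let $r=1/(64e^6\sqrt d)$, $\delta=r/(8k)$ and $u_j=1+j^2\delta^2$. If $y$ is typical, then with probability at least $3/4$,*
$$|h(y)|^2\le Ck\max_{1\le|j|\le k}|h_{u_j}(y+j\delta\xi)|^2+Ce^{-2k}.$$

*Proof.* Put
$$\vartheta(z)=\frac{z^2|Z|^2-2z\,\xi\cdot Z}{2(1+z^2)},\qquad F_\mu(z)=\frac{\mathbb E_\mu[Ze^{\vartheta(z)}\mid y]}{\mathbb E_\mu[e^{\vartheta(z)}\mid y]}.$$
For real $z$, Bayes' rule gives $m^\mu_{1+z^2}(y+z\xi)=y-F_\mu(z)$. Thus $F=F_p-F_q$ satisfies
$$F(z)=\sqrt{1+z^2}\,h_{1+z^2}(y+z\xi).$$

Let $T=|Z|^2/(4d)+|\xi\cdot Z|/\sqrt d$. Typicality gives
$$\mathbb E_\xi\mathbb E_\mu[e^T\mid y]\le2\,\mathbb E_\mu[e^{3|Z|^2/(4d)}\mid y]\le2e^6.$$
With probability at least $3/4$, therefore, $\mathbb E_\mu[e^T\mid y]\le16e^6$ for both $\mu$. Fix such a $\xi$.

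For complex $|z|\le r$ we have $|\vartheta|\le T/(32e^6)$. The inequality $e^{cT}-1\le c(e^T-1)$, valid for $c\in[0,1]$, gives
$$\mathbb E_\mu[|e^\vartheta-1|\mid y]\le\tfrac12,\qquad\mathbb E_\mu[e^{2|\vartheta|}\mid y]\le2 .$$
Hence $F$ is analytic on this disc, and Cauchy–Schwarz gives $|F|\le16\sqrt d$ there. Cauchy's estimate bounds the central difference of order $2k$:
$$\Big|\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}F(j\delta)\Big|\le\delta^{2k}(2k)!\,(2/r)^{2k}\,16\sqrt d\le16\sqrt d\,4^{-k}.$$
Isolating $j=0$ and using $\binom{2k}k\ge4^k/(2\sqrt k)$, we obtain
$$|F(0)|\le2\sqrt k\max_{j\ne0}|F(j\delta)|+32\sqrt{kd}\,16^{-k}.$$
The claim follows because $k\ge\log d$. ∎

Let $\bar\nu$ be the measure on paths $(Y_s)_{s\ge1}$ obtained by starting from $\nu$ and adding Brownian noise. It is dominated by the path law under $q$, and by twice the path law under $p$. The next lemma shows that $h(Y_1)$ has only a small component in any direction determined by noisier observations.

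**Lemma A.2 (Near orthogonality).** *Let $1<s\le4$, and let $v$ be a vector-valued function of $(Y_{s'})_{s'\ge s}$. Outside an event of $\bar\nu$-measure at most $6e^{-k}$,*
$$|v\cdot h(Y_1)|\le C|v|\sqrt{k/(s-1)}.$$

*Proof.* We may assume $|v|=1$. Under either model, the vector
$$Z'=\frac{(s-1)Z-(Y_s-Y_1)}{\sqrt{s(s-1)}}$$
is standard Gaussian. It is independent of $X$ and uncorrelated with $Y_{s'}-X$ for $s'\ge s$, so it is independent of $v$. By Jensen's inequality,
$$\mathbb E_\mu[v\cdot Z'\mid(Y_{s'})_{s'\ge1}]=v\cdot\frac{(s-1)\Phi^\mu(Y_1)-(Y_s-Y_1)}{\sqrt{s(s-1)}}$$
is $1$-subgaussian under $\mu$. Its absolute value exceeds $\sqrt{2k}$ with $\mu$-probability at most $2e^{-k}$. The expressions for $p$ and $q$ differ by $\sqrt{(s-1)/s}\;v\cdot h(Y_1)$. ∎

We now decompose the anchor's predictor over dyadic noise scales. This is where $\Lambda$ arises.

**Lemma A.3.** *For $1<u\le1+1/d$ and any measurable set $B$,*
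$$\int A_+(y)\,\mathbb P\big(y+\sqrt{u-1}\,\xi\in B\big)\,d\nu\le Ck\,\mathbb E_{p_u}\Big[\sqrt{d\Lambda(\cdot,u)}\,\mathbf 1_B\Big]+Ckd\,e^{-k/2}.$$

*Proof.* Let $s_i=u(1+2^i/d)$ for $0\le i\le n=\lfloor\log_2d\rfloor$. Along any path,
$$\Phi^p(Y_1)=(Y_1-Y_{s_n})+(Y_{s_n}-M_{s_n})+\sum_{i<n}(M_{s_{i+1}}-M_{s_i})+(M_{s_0}-M_u)+(M_u-M_1).$$
Take the inner product with $h(Y_1)$. Outside an event of $\bar\nu$-measure $Cke^{-k}$, the point $Y_1$ is typical and the following bounds hold.

- The first term is at most $C\sqrt{kd}$. Given $Y_1$, it is a centered Gaussian with variance at most $Cd$.
- The second term is at most $C\sqrt{kd}$. Here we use Lemma A.2, $s_n\ge3/2$, and $|Y_{s_n}-M_{s_n}|\le C\sqrt d$. The last bound fails with $p$-probability at most $e^{-d}$.
- By Lemma A.2, the $i$th term of the sum is at most $C\sqrt k\,|M_{s_{i+1}}-M_{s_i}|/\sqrt{s_i-u}$.
- The last two terms are bounded by Cauchy–Schwarz and $|h|\le6\sqrt d$.

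Since $s_{i+1}-u=2(s_i-u)$ and $s_0-u\le2/d$, the total is at most $C\sqrt k\,V$, where
$$V=\sqrt d+\sum_{i\le n}\frac{|M_{s_i}-M_u|}{\sqrt{s_i-u}}+\sqrt d\,|M_1-M_u|.$$
Typicality also gives $|\Phi^p\cdot h|\le Cd$. By (6), outside the exceptional event,
$$A_+\le Ck\sqrt d+C\min(\sqrt k\,V,d).$$

Under $p$, the process $M_t$ is a martingale as $t$ decreases. Since $u(1-1/d)\le1$,
$$\mathbb E_p[|M_1-M_u|^2\mid Y_u]\le\mathbb E_p[|M_{u(1-1/d)}-M_u|^2\mid Y_u]\le2\Lambda^\circ(Y_u,u).$$
Cauchy–Schwarz and (2) now give $\mathbb E_p[V\mid Y_u]\le C\sqrt{kd\Lambda^\circ}$. So the bound on $A_+$ has conditional mean at most $Ck\sqrt{d\Lambda}$.

Multiply that bound by $\mathbf 1_B(Y_u)$ and use the domination of $\bar\nu$ by twice the law under $p$. By (7), the exceptional event contributes at most $Cd\sqrt k\,e^{-k/2}$. ∎

### A.4 Proof of Theorem 4.1(i)

Let $\ell=\min(|h_t|^2,\lambda)$, and let $B_j=\{y:|h_{u_j}(y)|^2>\lambda(y,u_j)\}$. Put
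$$\mathcal L=\sum_{j=1}^k\mathbb E_{p_{u_j}}\ell,\qquad b(y)=\sum_{1\le|j|\le k}\mathbb P(y+j\delta\xi\in B_j),\qquad\zeta=\min\{1,(4b-1)_+\}.$$
The Gaussian smoothing of an indicator at standard deviation $\sigma$ is $1/\sigma$-Lipschitz. Also, $y+j\delta\xi\sim p_{u_j}$ when $y\sim p_1$. Hence
$$|\nabla\zeta|\le Ck^{3/2}\sqrt d\,\mathbf 1_{\{1/4<b<1/2\}}\ \text{ a.e.},\qquad\nu(b>1/4)\le16\mathcal L/\lambda_0. \tag{8}$$

Suppose $y$ is typical and $b(y)<1/2$. With probability at least $1/4$, the bound of Lemma A.1 holds and no point $y+j\delta\xi$ lies in $B_j$. Therefore
$$|h(y)|^2\le Ck\sum_{1\le|j|\le k}\mathbb E_\xi\,\ell(y+j\delta\xi,u_j)+Ce^{-2k}.$$
Integrating, and using (7) at atypical points, gives
$$Q:=\int_{\{b<1/2\}}|h|^2\,d\nu\le Ck\mathcal L+Cd\,e^{-k/2}. \tag{9}$$

Let $w=(2-g)_+$, so that $\nabla w=-gh\,\mathbf 1_{\{g<2\}}$. The field $\zeta wqh$ is locally Lipschitz. By (6)–(8), both it and its divergence are integrable. The divergence thus integrates to zero, which means
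$$\int\zeta g|h|^2\,d\nu=\int w\,h\cdot\nabla\zeta\,d\nu+\int\zeta wA\,d\nu .$$
Now $\mathcal I=\int g|h|^2d\nu$, $\zeta\le4b$, and $\zeta=1$ on $\{b\ge1/2\}$. It follows that
$$\mathcal I\le2Q+2\int|h||\nabla\zeta|\,d\nu+8\int bA_+\,d\nu.$$

By (8), (9) and Cauchy–Schwarz, the middle term is at most
$$Ck^{3/2}\sqrt{d/\lambda_0}\,\sqrt{Q\mathcal L}\le Ck^2\sqrt{d/\lambda_0}\,\mathcal L+Ckd^{3/2}e^{-k/2}.$$
For the last term, apply Lemma A.3 to each $B_j$ and use $\mathbf 1_{B_j}\le\ell/\lambda$. Undoing the scaling, we obtain
$$\mathcal I(t)\le Ck^2\sum_{j=1}^k\mathbb E_{p_{tu_j}}\left[\left(\sqrt{\frac d{\lambda_0}}+\frac{\sqrt{d\Lambda}}\lambda\right)\ell\right]+Cd^2e^{-k/4}.$$
Integrate over $[t_0,t_1/2]$ against $dt/t$, which is invariant under $t\mapsto tu_j$. Equations (4) and (5) finish the proof. ∎

### A.5 Proofs of Theorems 4.1(ii), 4.2 and 4.3

**Theorem 4.1(ii).** Pointwise,
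$$\min(|h|^2,\lambda)\le4g^2|h|^2\mathbf 1_{\{g<2\}}+\lambda\mathbf 1_{\{\psi(g)\ge1/4\}}.$$
By (5), the first term integrates to at most $4D(t_0)$.

Under $p$, the process $g_t(Y_t)$ is a continuous martingale as $t$ decreases. Let $E$ be the event that $\psi(g_t(Y_t))\ge1/4$ for some $t\in[t_0,t_1]$. Doob's inequality gives $\mathbb P(E)\le4D(t_0)$. This proves the claim for constant $\lambda$.

For $\lambda=\Lambda$, the indicator is a function of $Y_t$, so the conditioning in (2) can be removed. The second term then integrates to at most $\mathbb E[\mathbf 1_E(R+\sum_{\alpha\in S(1)}V_\alpha)]$, where
$$V_\alpha=\int_{t_0}^{t_1}\frac{|M_{\alpha t}-M_t|^2}{d\,|\alpha-1|\,t}\,\frac{dt}t.$$

We claim that $\|V_\alpha\|_k\le Ck^2R$. For $1<\alpha\le2$ and $T>0$,
$$\int_T^{2T}|M_{\alpha t}-M_t|^2\frac{dt}t=\int_T^{\alpha T}\sum_{i\ge0:\ \alpha^it\le2T}|M_{\alpha^{i+1}t}-M_{\alpha^it}|^2\,\frac{dt}t .$$
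Burkholder (1988) proved that Hilbert-valued martingale differences $d_i$ satisfy
$$\Big\|\big(\textstyle\sum_i|d_i|^2\big)^{1/2}\Big\|_r\le(r-1)\Big\|\sum_id_i\Big\|_r\qquad(r\ge2).$$
Also, $\|M_t-X\|_{2k}\le2\sqrt t\,\|Z\|_{2k}\le C\sqrt{td}$. The inner sum therefore has $L^k$ norm at most $Ck^2Td$. The outer integral has mass $\log\alpha\le\alpha-1$. Summing over $O(R)$ dyadic intervals proves the claim. The case $\alpha=1-1/d$ follows by substituting $t\mapsto t/\alpha$.

There are $O(k)$ values of $\alpha$. Hölder's inequality and $\mathbb P(E)^{1-1/k}\le e(\mathbb P(E)+e^{-k})$ complete the proof. ∎

**Theorem 4.2.** Apply Theorem 4.1(i) to $\hat\theta$ and average over prompts. The resulting loss is at most the loss of any $\theta$, which Theorem 4.1(ii) bounds. The remainder $Ck^6R\sqrt d\,e^{-k}$ is at most $C\varepsilon$. ∎

**Theorem 4.3.** We first show that $\sqrt{d\Lambda}\le CkK(p)$ outside a set of $p_t$-probability $e^{-k}$. If $K(p)=d$, this follows from $\Lambda\le d$.

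Otherwise, we use that the reverse martingale $M_t$ has quadratic variation rate $\|\nabla m_t^p(Y_t)\|_F^2$. Let $f$ be the $2k$th moment of its increment, as a function of the elapsed reverse time. Itô's formula and Hölder's inequality give $f'\le k(2k-1)K(p)^2f^{1-1/k}$. Thus
$$\big\||M_s-M_t|^2\big\|_k\le2kK(p)^2|s-t|.$$
It follows that $\|\Lambda\|_k\le Ck^2K(p)^2/d$, and Markov's inequality gives the claim.

The exceptional set contributes at most $C\varepsilon$ in Theorem 4.1(i). Hence
$$H^2_{t_0}\le6H^2_{t_1/2}+Ck^4\big(\sqrt{d/\lambda}+K/\lambda\big)\mathcal J_\lambda+C\varepsilon.$$
The ratio follows from Theorem 4.1(ii) as before.

For the examples, recall that $\nabla m_t^p=\operatorname{Cov}(Z\mid Y_t)=I+t\nabla^2\log p_t$. If $p$ is log-concave, then so is $p_t$, and this matrix lies between $0$ and $I$.

For the mixture, rescale so that $\sigma^2+t=1$. Let $\tilde X,\tilde X'$ be conditionally independent posterior samples of the $\mu$-distributed summand. Then $\nabla m^p_t$ is a convex combination of $I$ and $\operatorname{Cov}(\tilde X\mid Y_t)$.

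Partition the support of $\mu$ into $N$ cells, each contained in a unit ball. Let $\pi_i$ be their masses, $p_i$ their contributions to $p_t$, and $r_{ij}$ the distances between the centers. Splitting space along the bisector of two centers gives
$$\mathbb P(\tilde X\in\text{cell }i,\ \tilde X'\in\text{cell }j)=\int\frac{p_ip_j}{p_t}\le\int\min(p_i,p_j)\le(\pi_i+\pi_j)e^{-(r_{ij}-2)_+^2/8}.$$
On this event, $|\tilde X-\tilde X'|^2\le2(r_{ij}-2)_+^2+32$. Therefore $\mathbb Ee^{|\tilde X-\tilde X'|^2/16}\le2e^2N$. By Jensen's inequality, $\operatorname{tr}\operatorname{Cov}(\tilde X\mid Y_t)$ has $L^{2k}$ norm at most $C(\log N+k)$. ∎

### A.6 Constructions for the Lower Bounds

We now use the parameters of Section 4.2. Set $\kappa=d^{-2a}$ and $\mathcal T=[2t_0,4t_0]$.

**Lemma A.4 (A good model with large errors).** *Let $p=\mathcal N(0,I_2)\otimes p'$ and $d^{-a}\le\eta\le1/10$. There are a law $q^+$ and an interval $\Sigma$ such that:*

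- *$H^2(p,q^+)\le3\eta$;*
- *$|h_t|\ge\kappa\sqrt d$ everywhere, for all $t\in[t_0,t_1]$;*
- *for $t\in\mathcal T$, the slab $\{y_2\in\Sigma\}$ has $p_t$-probability at least $c\eta$, and $|h_t|^2\ge c/(kt_0)$ on it.*

*Proof.* Shift the first coordinate by $d^{-a}$. Condition the second to be at most $r$, where $r$ is the upper $\eta$-quantile of $\mathcal N(0,1)$. Then $1\le r\le C\sqrt k$ and $H^2\le2\eta+d^{-2a}/4$. The shift gives $|h_t|\ge d^{-a}\sqrt t/(1+t)\ge\kappa\sqrt d$.

Take $\Sigma=[r+1/r,r+2/r]$. Its probability is at least $ce^{-r^2/2}/r\ge c\eta$. On the slab, for $t\in\mathcal T$,
$$|h_t|\ge\frac{y_2-r}{\sqrt t}-\sqrt t\,y_2\ge\frac1{2r\sqrt t}.\qquad∎$$

**Random codebooks.** Work in dimension $n\in[\sqrt d,d]$. Let $\pi_t=\mathcal N(0,(1+t)I_n)$ and $\gamma=16\sqrt{k/n}$. Choose a *window* $[t_-,t_+]=[t_*e^{-\gamma},t_*e^\gamma]\subset\mathcal T$.

Draw $N=\lceil(1+1/t_*)^{n/2}\rceil$ independent standard Gaussian codewords $X_i$. Their noised empirical law has density $G=\sum_iw_i$ relative to $\pi_t$, where
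$$w_i=\frac{(1+1/t)^{n/2}}N\,e^{(|X_i|^2-|z_i|^2)/2},\qquad z_i=\frac{X_i-y/(1+t)}{\sqrt{t/(1+t)}}.$$
Moreover, $\sqrt t\,\nabla G=(1+t)^{-1/2}\sum_iw_iz_i$.

Below, $\mathbb E$ averages over the codebook and an independent $y\sim\pi_t$. Under $\mathbb E^*$, the point $y$ is instead a noisy observation of one codeword, with associated variables $(w,z)$. Conditionally on $y$, every integrable $F$ satisfies
$$\mathbb E\sum_iw_iF(w_i,z_i)=\mathbb E^*F(w,z). \tag{10}$$

**Lemma A.5.** *Let $\Omega_t=\{y:\max_iw_i\le e^k\}$.*

1. *With probability $1-o(1)$, all $|X_i|^2\le12nk$, and $|\sqrt t\,\nabla G|\le4\sqrt{nk}\,G+1$ for all $y$ and $t\ge t_0$.*
2. *Always, $\pi_t(\Omega_t^c)\le e^{-k}$. For $t\le t_-$, $\mathbb E[G\mathbf 1_{\Omega_t}]\le2e^{-k}$.*
3. *For $t\ge t_+$, $\mathbb E|G-1|\le Ce^{-k/2}$.*
4. *$\mathbb E[|\sqrt t\,\nabla G|\mathbf 1_{\Omega_t}]$ is at most $Ck$ inside the window and at most $C\sqrt n\,e^{-k/2}$ outside it.*
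5. *Inside the window, $\mathbb E^*\min(w,w^{-1/2})\le C/\sqrt n$.*

*Proof.* Since $N\le e^{nk}$, a union bound controls the norms. On that event, $w_i\le N^{-1}e^{7nk-|z_i|^2/2}$. The terms with $|z_i|>4\sqrt{nk}$ then contribute at most $1$ to $\sum_i w_i|z_i|$. This proves item 1.

Under $\mathbb E^*$, the vector $z$ is standard Gaussian and independent of $y$. Its coordinates have correlation $\sqrt{t/(1+t)}$ with those of the codeword. Hence, for independent standard Gaussian vectors $\xi,\xi'$,
$$\log w\overset{\text{law}}=\frac n2\log(1+1/t)-\log N+\frac{\xi\cdot\xi'}{\sqrt{1+t}}.$$
The deterministic part decreases in $\log t$, at rate at least $n/4$ when $t\le1$. It lies in $[-1,0]$ at $t_*$. Also, $\mathbb P(|\xi\cdot\xi'|>2\sqrt{nk})\le2e^{-k}$. Therefore
$$\mathbb P^*(w\le e^k)\le2e^{-k}\ \ (t\le t_-),\qquad\mathbb P^*(w>e^{-k})\le2e^{-k}\ \ (t\ge t_+). \tag{11}$$
Inside the window, conditioning on $\xi$ shows that $\log w$ has density at most $C/\sqrt n$. This gives item 5.

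Item 2 follows from $\int w_i\,d\pi_t=1/N$, (10) and (11). For item 3, split the weights at $e^{-k}$. The large weights have total mean at most $2e^{-k}$. The sum of the small ones has variance at most $e^{-k}$ given $y$.

For item 4, split at a threshold $s$ and center the small terms given $y$. By (10), the expectation is at most
$$\mathbb E\big|\mathbb E^*[z\mathbf 1_{\{w\le s\}}\mid y]\big|+\big(\mathbb E^*[w|z|^2\mathbf 1_{\{w\le s\}}]\big)^{1/2}+\mathbb E^*\big[|z|\mathbf 1_{\{s<w\le e^k\}}\big].$$
Take $s=0$ below the window and $s=e^{-k}$ above it. Then (11), Cauchy–Schwarz and $\mathbb E^*[z\mid y]=0$ bound each term by $C\sqrt n\,e^{-k/2}$.

Inside the window, take $s=n^{-1/2}$. The first term is at most $1$, because $z$ is standard Gaussian given $y$. In the other two, the event $|z|^2>4n$ contributes $O(1)$. On its complement, the density bound makes the second term at most $(4n\cdot Cs/\sqrt n)^{1/2}=O(1)$ and the third at most $C(k+\log n)$. ∎

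**Comparing two candidates.** Let $\mu(dy,dt)=\omega(y,t)\,p_t(y)\,dy\,dt/t$, and write $\mu(\mathcal T)$ for $\mu(\mathbb R^d\times\mathcal T)$. Then $\mu(\mathcal T)\ge\log2$. By the pigeonhole principle, we can and do choose the window to have $\mu$-mass at most $C\gamma\,\mu(\mathcal T)$.

Write $h^\pm$ for the errors of $q^\pm$. Suppose that $|h^-|\le U=C\sqrt{dk}$ everywhere, and that
$$\mu(|h^-|>\kappa)\le\mu(\text{slab}\times\mathcal T). \tag{12}$$
Then $\mathcal J(p,q^-)\le\mathcal J(p,q^+)$. Indeed, the penalty for $q^-$ is at most $\rho(U^2)$ everywhere and at most $\rho(\kappa^2)$ where $|h^-|\le\kappa$. The penalty for $q^+$ is at least $\rho(\kappa^2)$ everywhere. On slab $\times\,\mathcal T$ it is at least $\rho(U^2)$, because $c/(kt_0)\ge dU^2$.

### A.7 Proof of Theorem 4.4

Take $n=d$ and
$$q^-=0.01\,p+0.99\,N^{-1}\sum_i\delta_{X_i}.$$
Then $g=0.01+0.99G$, so $|h^-|\le100|\sqrt t\,\nabla G|$. On the event of Lemma A.5(1), also $|h^-|\le U$.

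By items 2 and 4 and Markov's inequality, some codebook in this event satisfies $\mathrm{TV}(p_{t_0},q^-_{t_0})\ge0.9$ and
$$\int_{t_0}^{t_1}\mathbb E_{p_t}|h^-|\frac{dt}t\le\frac{Ck^{3/2}}{\sqrt d},\qquad\int_{[t_0,t_1]\setminus[t_-,t_+]}p_t(|h^-|>\kappa)\frac{dt}t\le d^{-3a}. \tag{13}$$

**(a)** By (13), $\mu(|h^-|>\kappa)\le C\gamma\,\mu(\mathcal T)$. In Lemma A.4 we may truncate any of the coordinates $2,\dots,d$.

For $\eta\ge d^{-1/2}$ and $t\in\mathcal T$, Chernoff's bound shows that at least $c\eta d$ of these coordinates lie in $\Sigma$, except with probability $e^{-c\sqrt d}$. Since $\omega\le d^a$, averaging over coordinates gives one with $\mu(\text{slab}\times\mathcal T)\ge c\eta\,\mu(\mathcal T)$. Thus (12) holds with $\eta=C\gamma$.

**(b)** The integrand of $\mathcal J_\lambda$ is at most $\sqrt\lambda\,|h|$. By (13), $\mathcal J_\lambda(p,q^-)\le Ck^{3/2}\sqrt{\lambda/d}$. Lemma A.4 gives $\mathcal J_\lambda(p,q^+)\ge c\eta\lambda$. Take $\eta=Ck^{3/2}/\sqrt{\lambda d}$.

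**(c)** By convexity, $\rho(s)/s$ is nondecreasing. Using $|h^-|^2\le U|h^-|$, (13) and Lemma A.4,
$$\mathcal J(p,q^-)\le Ck^2\,\frac{\rho(U^2)}{U^2},\qquad\mathcal J(p,q^+)\ge\frac{c\eta}{kt_0}\,\frac{\rho(U^2)}{U^2}.$$
Take $\eta=Ck^3t_0$. ∎

### A.8 Proof of Theorem 4.5

We use a concatenated code (Forney, 1966). Each inner block reveals one bit abruptly. The candidate's denoiser differs appreciably from the anchor's only while the number of revealed bits is near the threshold of an outer code.

Let $n=\lfloor(d/2)^{2/3}\rfloor$ and $L=\lfloor\sqrt n\rfloor$. Since $\omega$ depends only on $t$, the window can be chosen before the anchor.

**The inner code.** Draw two independent codebooks in $\mathbb R^n$. Let $P_\pm$ be the equal mixture of $\mathcal N(0,I_n)$ and the corresponding empirical law. After noising, its density relative to $\pi_t$ is $F_\pm=(1+G_\pm)/2$. Under $P=(P_++P_-)/2$, the posterior mean of the sign is
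$$\tau=\frac{F_+-F_-}{F_++F_-}.$$
Define
$$f_1(\tau)=\log(1+\tau^2),\qquad f_2(\tau)=-2\log\frac{\sqrt{1+\tau}+\sqrt{1-\tau}}2 .$$
With $s=\sqrt{1-\tau^2}$, we have $f_1-f_2=\log(1+s(1-s)(2+s)/2)$. Consequently,
$$\tau^2/4\le f_2\le f_1\le\tau^2,\qquad f_1-f_2\le\tfrac32\min(\tau^2,s).$$

We claim that inside the window, on average over the codebooks,
$$\mathbb E_{P_t}(f_1-f_2)\le C\,\mathbb E\min\big\{(F_+-F_-)^2,\sqrt{F_+F_-}\big\}\le C/\sqrt n. \tag{14}$$
The first inequality uses $F_++F_-\ge1$. For the second, let $G_\pm'$ be the sum of the weights that are at most $1$. On the event that no weight exceeds $1$, the contribution is at most
$$\mathbb E(G_+'-G_-')^2\le2\,\mathbb E^*[w\mathbf 1_{\{w\le1\}}].$$
If some weight in the positive codebook exceeds $1$, then
$$\sqrt{F_+}\le\sum_{i:\,w_i>1}\Big(\sqrt{w_i}+\sqrt{1+G'_{+,\setminus i}}\Big),$$
where the subscript $\setminus i$ omits the $i$th codeword. Given $y$, the variables $w_i$, $G'_{+,\setminus i}$ and $F_-$ are independent, and the last two have mean at most $1$. This case therefore contributes at most $3\,\mathbb E^*[w^{-1/2}\mathbf 1_{\{w>1\}}]$. The negative codebook is symmetric, so Lemma A.5(5) proves (14).

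Next, $\mathbb E_{P_t}|\tau|$ equals the total variation distance between the noised laws $P_+$ and $P_-$. At $t_+$ it is $o(1)$ with high probability, by Lemma A.5(3). At $t_-$ it is at least $1/2-o(1)$ with high probability. To see this, test with the set $\Omega_t^c$ of the positive codebook, and use Lemma A.5(2) and the independence of the two codebooks. Finally, $\mathbb E_{P_t}\tau^2$ is nonincreasing in $t$.

We can therefore fix two codebooks that satisfy Lemma A.5(1) and the following:

- $\mathbb E_{P_t}f_1\le0.01$ for $t\ge t_+$;
- $\mathbb E_{P_t}f_2\ge0.05$ for $t\le t_-$;
- the average of $\mathbb E_{P_t}(f_1-f_2)$ over the window, with weight $\omega\,dt/t$, is at most $C/\sqrt n$.

**The outer code.** The anchor is $p=P^{\otimes L}\otimes\mathcal N(0,I_{d-nL})$. Choose an integer $j$ uniformly in $[L/40,L/20]$. Then draw $N'=2^j$ independent uniform words $\sigma^i\in\{\pm1\}^L$.

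With probability $0.01$, let $q^-$ sample from $p$. Otherwise it picks one of the words uniformly and draws block $l$ from $P_{\sigma_l^i}$, leaving the remaining coordinates Gaussian. Thus
$$g=0.01+0.99\,\bar G,\qquad\bar G=\frac1{N'}\sum_i\Pi_{\sigma^i},\qquad\Pi_\sigma=\prod_{l=1}^L(1+\sigma_l\tau_l).$$
Lemma A.5(1) gives $|\sqrt t\,\nabla\log\Pi_\sigma|\le C\sqrt{Lnk}\le U$. Hence $|\sqrt t\,\nabla\bar G|\le U\bar G$ and $|h^-|\le U$.

Put $S_1=\sum_lf_1(\tau_l)$ and $S_2=\sum_lf_2(\tau_l)$. Fix $y$, $t$ and $N'$, and average over the words. Since $\mathbb E_\sigma\Pi_\sigma=1$, the gradients of the summands are centered. Independence gives the first bound below, and subadditivity of the square root gives the second:
$$\mathbb E|\sqrt t\,\nabla\bar G|^2\le U^2e^{S_1}/N',\qquad\mathbb E\sqrt{\bar G}\le\sqrt{N'}\,e^{-S_2/2}. \tag{15}$$
If $\log N'\ge S_1+k$ or $\log N'\le S_2-k$, Markov's inequality and (15) yield $\mathbb P(|h^-|>\kappa)\le d^{-3a}$.

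Under $p_t$ the variables $\tau_l$ are independent, and $\log N'\in[0.017L,0.035L]$. Outside the window, Hoeffding's inequality shows that one of the two conditions holds except with probability $e^{-cL}$.

Inside the window, the random choice of $j$ makes both conditions fail with probability at most $C(S_1-S_2+k)/L$. Combining these bounds,
$$\mathbb E\,\mu(|h^-|>\kappa)\le C\gamma\Big(\frac1{\sqrt n}+\frac kL\Big)\mu(\mathcal T)+CRd^{-2a}\le\frac{Ck^{3/2}}n\,\mu(\mathcal T).$$

At $t_0$, the second condition holds except with probability $e^{-cL}$. By (15), $\bar G\le0.01$ with probability $1-o(1)$. So $\mathrm{TV}(p_{t_0},q^-_{t_0})=\mathbb E_{p_{t_0}}(1-g)_+\ge0.9$ for all but an $o(1)$ fraction of outer codes.

Fix such a code for which $\mu(|h^-|>\kappa)$ is at most twice the bound on its mean. Apply Lemma A.4 to two of the Gaussian coordinates. Since $\omega$ depends only on $t$, we have $\mu(\text{slab}\times\mathcal T)\ge c\eta\,\mu(\mathcal T)$. Thus (12) holds with $\eta=Ck^{3/2}/n\le Ck^{3/2}d^{-2/3}$. ∎
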